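# Optimization from Samples with Bounded Curvature: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski, Rubinstein, and Singer determined how well a monotone submodular function with curvature $c$ can be maximized under a cardinality constraint from polynomially many uniformly random feasible sets and their values. The best ratio is $(1-c)/(1+c-c^2)$, up to $o(1)$. We give a simpler, self-contained proof of both directions.

The hard instance is a modular function plus two truncated counts, so monotonicity, submodularity, and curvature can be read off its formula. The algorithm is analyzed with one two-sided inequality and one unbiased estimator. It is deterministic given the samples and works for every cardinality bound.

## 1 Introduction

Classical algorithms for submodular maximization choose the sets on which they evaluate the objective. An algorithm that works from data has no such choice. It sees the values of some random sets, such as past selections of documents or of influencers in a network, and must compete with an optimum that may resemble none of them.

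**Optimization from samples.** For general monotone submodular functions, polynomially many samples give no constant approximation [2]. Bounded *curvature* changes this. It requires every element to keep a $1-c$ fraction of its value, whatever set it joins. Balkanski, Rubinstein, and Singer [1] proved that for uniform samples the optimal ratio is then

$$\alpha:=\frac{1-c}{1+c-c^2}.$$

*Is there a simple instance, and a simple inequality, behind this ratio?*

We give both. Theorem 1 attains $\alpha-o(1)$, and Theorem 2 rules out $\alpha+o(1)$. Beyond elementary facts about submodularity and binomial coefficients, the proofs use only Hoeffding's inequality.

**Overview of the techniques.** The main simplification is in the hardness proof. As in [1], there are good, bad, and poor elements, and the poor elements of a sample must conceal part of the value of the good ones. In [1], the number of good elements is multiplied by a decreasing function of the number of poor elements. This product is not monotone. A further piecewise function repairs it, and the properties of the sum are then checked piece by piece.

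We instead let good and poor elements *share one capped budget*, which the poor elements of a typical sample exhaust. Every term is then monotone and submodular, so nothing needs repair. One counting estimate replaces the two concentration bounds of [1], and averaging over disjoint blocks finishes the proof.

The algorithm follows the plan of [1], which weighs the elements with the largest expected marginal contributions against a random set. We subtract the modular part of the function before analyzing it, and we estimate each marginal contribution by a signed average over all the samples. There is then no need to sort samples into classes and bound the size of each class. The argument also covers two cases that the one in [1] does not directly cover: a cardinality bound above half the size of the ground set, and a random set that overlaps the optimum.

### 1.1 Related work

**Optimization from samples.** The model is from [2], which obtains the ratio $(1-c)^2-o(1)$ by estimating expected marginal contributions. The tight ratio, the choice between two candidate solutions, and the roles of the three types of elements are due to [1]. Hiding one good block among several, with the help of masking elements, is the approach of [2]. Chen et al. [3] study samples that reveal more than function values.

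**Curvature.** The notion was introduced by Conforti and Cornuéjols [4]. The decomposition in Lemma 1 is that of Iyer, Jegelka, and Bilmes [6]. Sviridenko, Vondrák, and Ward [7] use a closely related one to obtain the optimal ratio $1-c/e$ with value queries. Truncated counts are standard ingredients of value-query lower bounds [8], and [6] combines them with modular terms to control curvature.

## 2 Optimization from samples

Let $N$ be a ground set of size $n$, and let $f:2^N\to\mathbb R$ satisfy $f(\emptyset)=0$. Write $f_S(e)=f(S\cup e)-f(S)$. The function is *monotone* if these marginal contributions are nonnegative, and *submodular* if $f_S(e)\ge f_T(e)$ whenever $S\subseteq T$ and $e\notin T$. Its *curvature* is the least $c\ge0$ such that $f_S(e)\ge(1-c)f(e)$ whenever $e\notin S$. We fix $c\in[0,1)$, since $\alpha=0$ at $c=1$. As in [1], the algorithm knows $c$.

Given $1\le k\le n$, a set is *feasible* if it has at most $k$ elements. Throughout, $R$ denotes a uniformly random feasible set. An algorithm receives $(R_1,f(R_1)),\dots,(R_m,f(R_m))$, where the $R_j$ are independent copies of $R$, and returns a feasible set. Its value is compared with

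$$\mathrm{OPT}(f):=\max_{|T|\le k}f(T).$$

A class of functions is *$\beta$-optimizable from samples* if some algorithm with $m=\mathrm{poly}(n)$ obtains value at least $\beta\cdot\mathrm{OPT}(f)$ with high probability, for every $f$ in the class.

## 3 An optimal algorithm

Let $Q$ be uniform among the sets with fewer than $k$ elements, and define

$$v_e:=\mathbf E[f_Q(e)\mid e\notin Q],\qquad v(T):=\sum_{e\in T}v_e,\qquad \mu:=\mathbf E[f(R)].$$

**The algorithm.** For a feasible set $A$, let

$$\sigma_e(A):=\begin{cases}+1&\text{if } e\in A,\\ -1&\text{if } e\notin A\text{ and }|A|<k,\\ 0&\text{otherwise.}\end{cases}$$

Let $\pi:=\Pr[e\in R]=\mathbf E|R|/n$, which is computable from $n$ and $k$. Adding $e$ is a bijection from the sets of sign $-1$ to the sets of sign $+1$. Therefore

$$\mathbf E[\sigma_e(R)f(R)]=\pi v_e. \tag{1}$$

---

**Algorithm 1**

**Input:** samples $(R_j,f(R_j))$ for $j=1,\dots,m$

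1. $\hat v_e\leftarrow\frac1{\pi m}\sum_j\sigma_e(R_j)f(R_j)$ for each $e\in N$, with $\hat v(T):=\sum_{e\in T}\hat v_e$
2. $S\leftarrow$ the $k$ elements with the largest $\hat v_e$
3. $\hat R\leftarrow$ a sampled set of largest value
4. **return** $S$ if $(1-c)\hat v(S)\ge f(\hat R)$, and $\hat R$ otherwise

---

**The analysis.** The ratio comes from the identity $1/\alpha=\frac1{1-c}+c$. Each side of the next lemma accounts for one of its two terms.

**Lemma 1.** *If $f$ is monotone submodular with curvature at most $c$, then every $T\subseteq N$ satisfies*

$$(1-c)\,v(T)\ \le\ f(T)\ \le\ v(T)+c\mu.$$

*Proof.* Write $f=\ell+h$, where $\ell(T):=(1-c)\sum_{e\in T}f(e)$. The function $h$ is submodular because $\ell$ is modular. It is monotone by the curvature bound, and hence nonnegative. Since $f(T)\le\sum_{e\in T}f(e)$, we also have $h\le cf$.

Submodularity gives $v_e\le f(e)$, so $(1-c)v(T)\le\ell(T)\le f(T)$.

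For the other side, $h_Q(e)$ is nonnegative and vanishes when $e\in Q$. Dropping the conditioning in $v_e=\ell(e)+\mathbf E[h_Q(e)\mid e\notin Q]$ can therefore only lower the expectation. Using submodularity of $h$, and then monotonicity and $h\le cf$, we get

$$v(T)\ \ge\ \ell(T)+\mathbf E\sum_{e\in T}h_Q(e)\ \ge\ \ell(T)+\mathbf E[h(Q\cup T)-h(Q)]\ \ge\ f(T)-c\,\mathbf E[f(Q)].$$

By monotonicity, the average of $f$ over the sets of size $j$ is nondecreasing in $j$. As $Q$ is distributed like $R$ conditioned on $|R|<k$, it follows that $\mathbf E[f(Q)]\le\mu$. $\square$

**Theorem 1.** *Let $f$ be monotone submodular with curvature at most $c$, let $1\le k\le n$, and let $\epsilon>0$. With probability at least $1-2(n+1)\exp(-m\epsilon^2/(8n^2))$, Algorithm 1 returns a set of value at least $(\alpha-3\epsilon)\,\mathrm{OPT}(f)$.*

*In particular, $\epsilon=1/n$ and $m=n^5$ show that these functions are $(\alpha-o(1))$-optimizable from samples.*

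*Proof.* The case $\mathrm{OPT}(f)=0$ is trivial, so rescale to $\mathrm{OPT}(f)=1$. Since $\binom n{k-j}\ge\binom nj$ for $j\le k/2$, we have $\mathbf E|R|\ge k/2$, and so $\pi\ge k/(2n)$.

Hoeffding's inequality [5] states that an average of $m$ independent variables in $[-1,1]$ differs from its mean by more than $\eta$ with probability at most $2\exp(-m\eta^2/2)$. Apply it with $\eta=\epsilon/(2n)$ to $f(R)$ and to the $n$ variables $\sigma_e(R)f(R)$. The best sample is at least as good as the average sample, so by (1) and a union bound, with the stated probability,

$$f(\hat R)\ge\mu-\epsilon\qquad\text{and}\qquad|\hat v_e-v_e|\le\epsilon/k\quad\text{for all }e.$$

Let $z:=\max\{(1-c)\hat v(S),\,f(\hat R)\}$. By the left side of Lemma 1, the returned set has value at least $z-\epsilon$. By the right side, applied to an optimal set $S^\star$ of size $k$,

$$1\ \le\ v(S^\star)+c\mu\ \le\ \hat v(S)+cf(\hat R)+2\epsilon\ \le\ \Big(\frac1{1-c}+c\Big)z+2\epsilon\ =\ \frac z\alpha+2\epsilon.$$

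Hence $z-\epsilon\ge\alpha-3\epsilon$. $\square$

## 4 Hardness

The matching bound holds for randomized algorithms with unlimited running time. Define the *excess* of a feasible set $T$ to be $\max\{0,\ f(T)/\mathrm{OPT}(f)-\alpha\}$.

**Technical overview.** We take $r$ disjoint blocks of size $k$ and build $r$ functions, each of which favors one block. The functions agree on almost all feasible sets, so the algorithm almost always gives the same answer for all of them. That answer contains at most $k/r$ elements of an average block, which is too few to have significant excess.

**Theorem 2.** *Let $2\le r\le k$ and $n\ge8r^2k$ be integers. There are $r$ monotone submodular functions with curvature exactly $c$ such that every algorithm using $m$ samples has, on at least one of them, expected excess at most*

$$\frac2r+2m\Big(\frac{4r^2k}{n}\Big)^{k/r}. \tag{2}$$

*In particular, monotone submodular functions with curvature $c$ are not $(\alpha+o(1))$-optimizable from samples.*

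Put $t:=k/r$ and $\rho:=4r^2k/n$, so that $1\le t\le k/2$ and $\rho\le1/2$. Fix disjoint blocks $G_1,\dots,G_r$ of size $k$, and let $P$ consist of the remaining elements, called *poor*. A feasible set is *typical* if it has at least $k-t$ poor elements.

**Lemma 2.** *The set $R$ is typical with probability at least $1-2\rho^t$.*

*Proof.* Let $j$ be an integer with $t<j\le k$. A feasible set with exactly $k-j$ poor elements has at most $j$ elements in the blocks. The number of such sets is thus at most

$$\binom n{k-j}\sum_{s\le j}\binom{rk}s\ \le\ \binom nk\Big(\frac k{n-k}\Big)^j\Big(\frac{3rk}j\Big)^j\ \le\ \binom nk\rho^j.$$

The first step uses $\binom n{s-1}/\binom ns\le k/(n-k)$ for $1\le s\le k$, together with the standard bound $\sum_{s\le j}\binom as\le(3a/j)^j$ for $1\le j\le a$. The second uses $k/j<r$ and $n\ge4k$. There are at least $\binom nk$ feasible sets, and $\sum_{j>t}\rho^j\le2\rho^t$. $\square$

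**Constructing the functions.** Let $u:=1-c$, so that $\alpha=u/(1+cu)$. For the $i$-th function, call the elements of $G_i$ *good* and those of the other blocks *bad*. If $S$ has $s_G$ good, $s_B$ bad, and $s_P$ poor elements, set

$$\boxed{\,f^i(S):=s_G+u\,s_B+u^2s_P+c\min\{s_B,\ t\}+cu\min\{s_G+s_P,\ k-t\}.\,}$$

On a typical set, the first minimum raises the worth of each bad element from $u$ to $1$. The second is the shared budget. On a typical set it is filled by poor elements, which lowers the worth of each good element from $1+cu$ to $1$.

**Lemma 3.** *These functions have the following properties.*

1. *Each $f^i$ is monotone submodular with curvature exactly $c$.*
2. *If $S$ is typical, then $f^i(S)$ does not depend on $i$.*
3. *Under $f^i$, a feasible set $S$ has excess at most $(|S\cap G_i|+t)/k$.*

*Proof.* (1) Each term is a nondecreasing concave function of the number of elements of $S$ in a fixed set, and is therefore monotone submodular. Adding an element increases each minimum by at most $1$. The marginal contributions of good, bad, and poor elements thus lie in

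$$[1,\ 1+cu],\qquad[u,\ 1],\qquad[u^2,\ u],$$

respectively. Each left endpoint is at least $u$ times the right endpoint, since $u(1+cu)\le1-c^2\le1$. So the curvature is at most $c$. Equality holds because $1\le t\le k-1$, so a bad element contributes $1$ to the empty set and $u$ to the set of all other elements.

(2) A typical set has $s_P\ge k-t$, and hence $s_B\le t$. Its value is

$$f^i(S)=|S\setminus P|+u^2|S\cap P|+cu(k-t).$$

(3) We have $\mathrm{OPT}(f^i)\ge f^i(G_i)=k+cu(k-t)$. This is at least $k$, and also at least $(1+cu)(k-t)=u(k-t)/\alpha$. Bounding the first minimum by $t$ and the second by $s_G+s_P$ gives

$$f^i(S)\ \le\ s_G+u\,(c\,s_G+s_B+s_P)+ct\ \le\ s_G+uk+ct\ =\ u(k-t)+s_G+t.$$

Divide by $\mathrm{OPT}(f^i)$. $\square$

*Proof of Theorem 2.* Run the algorithm on each of $f^1,\dots,f^r$, with the same sampled sets and the same internal randomness. Suppose all the sampled sets are typical. By Lemma 3(2), the $r$ runs receive the same input and return the same set $T$. The blocks are disjoint, so by Lemma 3(3) the average excess of these runs is at most

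$$\frac1r\sum_{i=1}^r\frac{|T\cap G_i|+t}k\ \le\ \frac1r+\frac tk\ =\ \frac2r.$$

By Lemma 2, some sampled set fails to be typical with probability at most $2m\rho^t$, and the excess is always at most $1$. The expected excess, averaged over $i$, is therefore at most (2), and so the bound holds for some $i$.

For the last assertion, take $k=\lfloor n^{1/3}\rfloor$ and $r=\lfloor n^{1/4}\rfloor$. Then $\rho\le4n^{-1/6}$ and $t\to\infty$, so (2) is $O(n^{-1/4})$ for every polynomial $m$. On the hard function, the expected ratio is at most $\alpha+O(n^{-1/4})$. By Markov's inequality, the algorithm reaches the ratio $\alpha+n^{-1/8}$ with probability only $O(n^{-1/8})$. $\square$

The choice $k\approx n^{1/3}$, which is the one in [1], is not essential. Whenever $k\to\infty$ and $k=o(n)$, we have $\rho^t=n^{-\omega(1)}$ for every fixed $r$. Thus (2) excludes any constant improvement over $\alpha$ throughout that range.
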